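# Parametric Dual Maximization without Multipliers: A Short Proof of the Structure Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Kang, and Spanos (2017) showed that a class of non-convex large margin problems amounts to maximizing a convex piecewise quadratic function whose neighboring pieces differ in a very restricted way. We give a short, self-contained proof of all four parts of their structure theorem. It rests on two observations: (1) Over a critical region the optimizer has a convex graph, so it is affine. (2) One unbounded support vector can absorb any small violation of the equality constraint, so the optimal value is differentiable. The proof uses no Lagrange multipliers, inverts no matrix, and never asks how the active set changes between regions. It also needs a weaker hypothesis, and it shows that neighboring pieces differ by a multiple of a square.

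## 1 Introduction

Semi-supervised, latent and robust support vector machines (SVMs) optimize a classifier together with the weights of its loss terms. Zhou, Kang, and Spanos (2017), hereafter ZKS, study the optimal value of the SVM dual as a function of these weights. Their main structural result, Theorem 2, has four parts. Under non-degeneracy, finitely many critical regions partition the parameter set, and the value is convex and almost everywhere differentiable. Moreover, the difference of two neighboring quadratic pieces has a semidefinite Hessian, and it factors through the equation of their common boundary.

The established route to such statements comes from multiparametric quadratic programming (Bemporad et al. 2002). One proves that the active constraints are independent and then solves the Karush–Kuhn–Tucker (KKT) system on each region. Lemma 1 and Theorem 1 of ZKS follow this plan, and Karasuyama et al. (2010) solve the corresponding system for weighted SVMs. To compare neighboring regions, one can determine which constraints change across a facet (Tøndel, Johansen, and Bemporad 2003) and update the solution by block inversion (Nielsen and Axehill 2016). The notion of a difference-definite function, and the link between neighboring pieces and their boundary, go back to Sun (1992).

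The closest work to ours, and the shortest route we know, is that of Baotić (2016). He proves that the value is continuously differentiable when the active constraints are independent, and the statements about neighbors follow from this by a little algebra. That route still needs four ingredients: independence, the solved KKT system, continuity of the optimal multipliers across regions, and a formula for the gradient in terms of those multipliers.[^1]

The proof below needs none of the four. Its principles are classical. The connection between polyhedral graphs and piecewise affine maps can be found in (Rockafellar and Wets 1998, Chapter 2). Differentiating a convex value function by touching it with a smooth one is the idea of Benveniste and Scheinkman (1979). Convexity is proved by the usual averaging argument. Our contribution is to combine these with an explicit feasible solution, so that the whole theorem follows without solving the inner problem. Beyond elementary facts on convex sets, the proof quotes only Minkowski's theorem: *a cone defined by finitely many homogeneous linear inequalities is the set of nonnegative combinations of finitely many vectors* (Rockafellar 1970, Theorem 19.1).

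Section 2 fixes the problem, and Section 3 contains the entire proof. Section 4 relates it to the formulas of ZKS and treats singular kernels. Section 5 gives two examples that mark the limits of the statement.

[^1]: The proceedings version of ZKS contains no proofs, and we have not seen its supplement. Our comparison is with the sequence of results stated there and with the published arguments just cited.

## 2 The Weighted Large Margin Problem

Let $y\in\{-1,+1\}^N$ be the labels, $K$ the kernel matrix, and $Q_{ij}=y_iK_{ij}y_j$. As in ZKS, $Q$ is positive definite. The $i$th hinge loss has weight $u_i(p)$, where $p\in\mathbb R^n$ is the auxiliary variable. ZKS take $u_i(p)=c_ip_i$; we allow any affine map $u$. The inner problem is

$$
\mathcal F(p)=\min\left\{\mathcal J(\alpha)=\tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha \;:\; 0\le\alpha\le u(p),\ \ y^T\alpha=0\right\}. \tag{IO}
$$

By standard SVM duality, the learning problem is to maximize $\mathcal F$ over a given convex set $\mathbb P$.

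Problem (IO) is feasible exactly on $\mathbb D=\{p: u(p)\ge0\}\supseteq\mathbb P$. There, by compactness and strict convexity, it has a unique solution $\alpha^*(p)$. We assume that $\mathbb D$ has interior points, as it does for the weights of ZKS. If $\mathbb P$ has lower dimension, one may also work in coordinates on its affine hull, since $u$ remains affine.

We abbreviate the $2N$ box constraints as $C\alpha\le r(p)$, with $r$ affine. A subscript on $C$ or $r$ selects rows.

## 3 Proving the Structure Theorem

### One Unbounded Support Vector Is Enough

**Definition 1 (Regular Point).** Sample $k$ is an *unbounded support vector* at $p$ if $0<\alpha_k^*(p)<u_k(p)$. We call $p$ *regular* if there is such a sample.

Non-degeneracy in the sense of ZKS asks for one such sample of each label, so it implies regularity.

**Lemma 1.** *The function $\mathcal F$ is convex on $\mathbb D$, and it is differentiable at every regular interior point of $\mathbb D$.*

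*Proof.* For $t\in[0,1]$, the vector $t\alpha^*(p)+(1-t)\alpha^*(p')$ is feasible at $tp+(1-t)p'$. So convexity of $\mathcal J$ gives convexity of $\mathcal F$.

Let $p_0$ be an interior point with an unbounded support vector $k$. Write $\alpha_i^*(p_0)=\theta_iu_i(p_0)$ with $\theta_i\in[0,1]$, and define an affine map $\gamma$ by

$$
\gamma_i(p)=\theta_iu_i(p)\quad(i\ne k),\qquad \gamma_k(p)=-y_k\sum_{i\ne k}y_i\gamma_i(p).
$$

Then $y^T\gamma(p)=0$ and $\gamma(p_0)=\alpha^*(p_0)$. The bounds for $i\neq k$ hold on all of $\mathbb D$, and those for $k$ are strict at $p_0$. Thus $\gamma(p)$ is feasible for $p$ near $p_0$.

The quadratic $G=\mathcal J\circ\gamma$ therefore satisfies $\mathcal F\le G$ near $p_0$, with equality at $p_0$. For small $h$, convexity gives

$$
2G(p_0)-G(p_0-h)\le 2\mathcal F(p_0)-\mathcal F(p_0-h)\le\mathcal F(p_0+h)\le G(p_0+h).
$$

Both ends equal $G(p_0)+\nabla G(p_0)^Th+O(\|h\|^2)$. Hence $\mathcal F$ is differentiable at $p_0$, with gradient $\nabla G(p_0)$. ∎

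### Local Form of the Solution

**Definition 2 (Critical Region).** The *active set* at $p$ is the set of rows of $C\alpha^*(p)\le r(p)$ that hold with equality. For each set $\mathcal A$ that occurs, the *critical region* $CR_{\mathcal A}$ consists of the points of $\mathbb D$ with active set $\mathcal A$.

We call a set *polyhedral* if it is defined by finitely many linear equations and inequalities, some of which may be strict.

**Theorem 1.** *Each $CR_{\mathcal A}$ is polyhedral. On its closure, $\alpha^*$ agrees with an affine map $\alpha_{\mathcal A}$, and so $\mathcal F$ agrees with the quadratic $\mathcal F_{\mathcal A}=\mathcal J\circ\alpha_{\mathcal A}$.*

*Proof.* Let $d_1,\dots,d_m$ generate the cone $\mathcal K_{\mathcal A}=\{d: C_{\mathcal A}d\le0,\ y^Td=0\}$, which does not depend on $p$. Consider the following linear system in $(p,\alpha)$:

$$
C_{\mathcal A}\alpha=r_{\mathcal A}(p),\quad C_{\mathcal A^c}\alpha<r_{\mathcal A^c}(p),\quad y^T\alpha=0,\quad (Q\alpha-\mathbf 1)^Td_j\ge0\ \ \text{for all } j. \tag{1}
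$$

If $p\in CR_{\mathcal A}$, then $\alpha=\alpha^*(p)$ satisfies (1), because $\alpha+td_j$ is feasible for small $t>0$ and $\nabla\mathcal J(\alpha)=Q\alpha-\mathbf 1$.

Conversely, (1) implies $\alpha=\alpha^*(p)$, *even if $<$ is weakened to $\le$*. Indeed, every $\alpha'$ feasible at $p$ has $\alpha'-\alpha\in\mathcal K_{\mathcal A}$, so

$$
\mathcal J(\alpha')\ge\mathcal J(\alpha)+(Q\alpha-\mathbf 1)^T(\alpha'-\alpha)\ge\mathcal J(\alpha).
$$

Thus (1) describes the graph of $\alpha^*$ over $CR_{\mathcal A}$, and this graph is convex. A map with a convex graph preserves convex combinations, so it is the restriction of an affine map $\alpha_{\mathcal A}$. Substituting $\alpha=\alpha_{\mathcal A}(p)$ in (1) gives a polyhedral description of $CR_{\mathcal A}$. On the closure, $(p,\alpha_{\mathcal A}(p))$ satisfies the weakened system, so $\alpha_{\mathcal A}=\alpha^*$ there too. ∎

**Remark.** Finitely many of these closures cover $\mathbb D$, so $\alpha^*$ and $\mathcal F$ are continuous. Regularity was not used.

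### Global Structure of the Value

**Definition 3 (Neighbors).** Let $S$ be a nonempty, relatively open subset of a hyperplane $\{p: a^Tp+b=0\}$. Two distinct full-dimensional critical regions are *neighbors along $S$* if both closures contain $S$.

**Theorem 2.**

1. *The critical regions form a finite polyhedral partition of $\mathbb D$.*
2. *The function $\mathcal F$ is convex and almost everywhere differentiable.*

*Suppose further that $CR_{\mathcal A}$ and $CR_{\mathcal B}$ are neighbors along a set $S\subseteq\{a^Tp+b=0\}$ of regular points. Then:*

3. *The Hessian of $\mathcal F_{\mathcal A}-\mathcal F_{\mathcal B}$ is positive or negative semidefinite, with rank at most one.*
4. *There is a scalar $\beta$ such that, for all $p$,*

$$
\mathcal F_{\mathcal A}(p)=\mathcal F_{\mathcal B}(p)+\beta\,(a^Tp+b)^2. \tag{2}
$$

*Proof.* Each point has exactly one active set, and there are finitely many sets of rows. With Theorem 1, this gives part 1. The function $\mathcal F$ is convex by Lemma 1. It is a polynomial inside each region, and the boundaries of the regions lie in finitely many hyperplanes. This gives part 2.

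Fix $p\in S$. The closure of each of the two regions is convex and contains both $S$ and a point off the hyperplane. It therefore contains one of the two halves into which the hyperplane cuts a small ball centered at $p$. The regions are disjoint convex sets, so they take opposite halves. Hence $p$ is interior to $\mathbb D$, and $\mathcal F$ is differentiable at $p$ by Lemma 1. Since $\mathcal F=\mathcal F_{\mathcal A}$ on one half and $\mathcal F=\mathcal F_{\mathcal B}$ on the other,

$$
\mathcal F_{\mathcal A}(p)=\mathcal F_{\mathcal B}(p),\qquad \nabla\mathcal F_{\mathcal A}(p)=\nabla\mathcal F(p)=\nabla\mathcal F_{\mathcal B}(p). \tag{3}
$$

Choose affine coordinates $(t,z)$ with $t=a^Tp+b$, and write

$$
\mathcal F_{\mathcal A}-\mathcal F_{\mathcal B}=\beta t^2+t\,f(z)+g(z)
$$

with polynomials $f$ and $g$. By (3), $f$ and $g$ vanish on a nonempty open set, so they are zero. This proves part 4. The Hessian is $2\beta aa^T$, which proves part 3. ∎

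**Remark.** This contains Theorem 2 of ZKS. Parts 1 and 2 need no non-degeneracy. Under their hypothesis every point of $\mathbb P$ is regular, so parts 3 and 4 apply to every common boundary in $\mathbb P$. They write the difference as $[a^Tp+b][\beta a^Tp+c]$ for some constant $c$, and (2) shows that $c=\beta b$.

## 4 Closed Forms and Singular Kernels

The proof is now complete, and nothing in this section is needed for it.

**The Explicit Regions.** We check that our regions are the ones ZKS compute. Let $\mathcal A$ be the active set at a regular point with $u(p)>0$. Following their notation, put

$$
H=\frac{Q^{-1}yy^TQ^{-1}}{y^TQ^{-1}y}-Q^{-1},\qquad T=HC_{\mathcal A}^T,\qquad R=C_{\mathcal A}T,\qquad v=C_{\mathcal A}H\mathbf 1.
$$

By Cauchy–Schwarz, $H$ is negative semidefinite with null space $\mathbb Ry$. The rows of $C_{\mathcal A}$ are signed unit vectors $\pm e_i^T$ with distinct indices, none of which is an unbounded support vector. These rows and $y^T$ are therefore independent, and $R$ is negative definite.

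By Farkas' lemma, the last condition in (1) says that $Q\alpha-\mathbf 1+C_{\mathcal A}^T\lambda\in\mathbb Ry$ for some $\lambda\ge0$. Together with $y^T\alpha=0$, this is equivalent to $\alpha=T\lambda-H\mathbf 1$. The first condition in (1) then gives

$$
\lambda(p)=R^{-1}\big(r_{\mathcal A}(p)+v\big),\qquad \alpha_{\mathcal A}(p)=T\lambda(p)-H\mathbf 1, \tag{4}
$$

$$
CR_{\mathcal A}=\{p:\ \lambda(p)\ge0,\ \ C_{\mathcal A^c}\alpha_{\mathcal A}(p)<r_{\mathcal A^c}(p)\}.
$$

These are the formulas in Theorem 1 of ZKS, with two corrections. The term $-H\mathbf 1$ is missing from the printed version. Also, the printed inequalities are all weak and so describe closures; a literal partition needs the strict ones.

**Lower-Dimensional Regions.** On a region without interior, $\mathcal F$ does not determine a polynomial on $\mathbb R^n$, which is why Definition 3 excludes such regions. If the polynomial is chosen by (4), then (2) holds for them as well.

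Indeed, (4) satisfies $C_{\mathcal A}\alpha=r_{\mathcal A}(p)$ and $y^T\alpha=0$ for all $p$. It is thus feasible near every point of $CR_{\mathcal A}$ and can serve as $\gamma$ in Lemma 1. Hence $\nabla\mathcal F=\nabla\mathcal F_{\mathcal A}$ on $CR_{\mathcal A}$. A relatively open piece $S$ of a hyperplane in the closure of such a region lies in the region's relative interior. Applying this argument or the half-ball argument to the other region gives (3), and hence (2).

**Non-degeneracy of One Region Only.** For the weights $u_i(p)=c_ip_i$ with $c_i>0$, regularity of $S$ need not be assumed if $CR_{\mathcal A}$ itself is non-degenerate. Let $i,j$ be unbounded support vectors of opposite labels there. Then $\pm(e_i+e_j)\in\mathcal K_{\mathcal A}$, so $(e_i+e_j)^TQ\alpha^*(p)=2$ on the closure of the region.

At an irregular point of this closure, $\alpha^*(p)=\sum_{l\in I}c_lp_le_l$ for some nonempty $I$. The point therefore lies on the hyperplane $\sum_{l\in I}y_lc_lp_l=0$ and satisfies a second affine equation that fails at the origin. Finitely many affine sets of codimension two cannot cover $S$, so $S$ contains a smaller relatively open set of regular points.

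**Singular Kernels.** ZKS refer to their supplement for a reduction of the semidefinite case to the definite one. The argument above handles it directly.

**Proposition 1.** *Theorem 2 holds for positive semidefinite $Q$, provided that a row is called active when it is tight at every optimal solution, and a point is called regular when some optimal solution has an unbounded support vector.*

*Proof.* Lemma 1 did not use uniqueness. It remains to show that the regions are polyhedral and that $\mathcal F$ is quadratic on their closures.

System (1) still describes the pairs $(p,\alpha)$ in which $\alpha$ is optimal and exactly the rows in $\mathcal A$ are tight. Averaging optimal solutions gives such a pair for every $p\in CR_{\mathcal A}$. Fix one of these, $(p_0,\alpha_0)$.

Let $(p,\alpha)$ solve (1), and let $\alpha+d$ also be optimal at $p$. Then $d\in\mathcal K_{\mathcal A}$. Since $\mathcal J$ is constant between the two solutions, $Qd=0$ and $\mathbf 1^Td=0$. So $\alpha_0+td$ is optimal at $p_0$ for small $t>0$, which forces $C_{\mathcal A}d=0$. Hence $p\in CR_{\mathcal A}$. The region is thus the projection of the solution set of (1), and it is polyhedral by Fourier–Motzkin elimination.

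We have also shown that $p\mapsto(Q^{1/2}\alpha,\mathbf 1^T\alpha)$ is single-valued on the region. Its graph is convex, so it is affine, and $\mathcal F$ is quadratic there. Finally, along a convergent sequence in the region, the solutions $\alpha$ of (1) are bounded. Any limit point solves the weakened system and is optimal, so the quadratic expression extends to the closure. ∎

## 5 Examples

In both examples $Q$ is the identity. Put $\varphi(t)=t^2-2t$ for $0\le t\le1$, and $\varphi(t)=-1$ for $t\ge1$.

**Regularity Cannot Be Dropped.** Take $y=(1,-1)$ and $u(p)=(p_1,p_2)$. Then $\mathcal F(p)=\varphi(\min\{p_1,p_2\})$. On the segment $0<p_1=p_2<1$ there is no unbounded support vector. The pieces on its two sides differ by $(p_1-p_2)(p_1+p_2-2)$, whose Hessian is indefinite. So parts 3 and 4 fail there.

This example also confirms the correction in (4). For $p_1,p_2>1$ no constraint is active, and $\alpha^*=(1,1)=-H\mathbf 1$.

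**Touching at a Corner Is Not Enough.** Take six samples with alternating labels and $u(p)=(p_1,p_1,p_2,p_2,2,2)$. Then $\alpha_i^*=\min\{1,u_i\}$, every point is non-degenerate, and $\mathcal F(p)=\varphi(p_1)+\varphi(p_2)-1$. Across $p_1=1$ the pieces differ by $(p_1-1)^2$, as (2) predicts.

The closures of the regions $(0,1]\times(1,\infty)$ and $(1,\infty)\times(0,1]$ meet only at $(1,1)$, and their Hessians differ by $\operatorname{diag}(2,-2)$. So neighbors must be understood to share a piece of a hyperplane, as the formulation of part 4 in ZKS presupposes.

## 6 Conclusion

The structure theorem behind parametric dual maximization can be proved without computing the parametric solution. Convex graphs give the quadratic pieces, and a single unbounded support vector makes neighboring pieces agree to first order. Their difference is then a multiple of the square of the boundary equation.
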